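# Convergence rates and superconvergence for a fully discrete problem in control of piezoelectric waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of elastic waves in a piezoelectric solid through the boundary electric flux, with box constraints and a penalty on the time derivative of the control. Antil, Brown and Sayas proved convergence, without a rate, of a semidiscretization in space. We analyze the Galerkin–Crank–Nicolson discretization, with no restriction on the time step $\tau$ and no hypothesis on the smoothness or the active set of the optimal control. For Lipschitz domains, bounded coefficients and targets in $L^2(0,T;\mathbf H^1_D)$, the control error is bounded by $\tau$ plus approximation constants of a static problem. If the boundary is connected, both bounds are nonzero and the target lies in $H^1(0,T;\mathbf H^1_D)$, the order in time is two in the maximum-in-time norm. Suppose in addition that the domain is a polygon or polyhedron, that the static problem has regularity index $r\in(\frac12,\frac32]$, and that finite elements of degree at least $r$ are used. Then the error in the control norm is $O(h+\tau)$, and on quasi-uniform meshes this order is exact for every nonzero optimal control. The cell averages of the control (in $L^1$), a postprocessed control and the optimal cost converge with order $h^{r+1/2}+\tau^2$.

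*Keywords:* piezoelectricity, hyperbolic-elliptic system, control constraints, Crank–Nicolson method, obstacle problem, superconvergence.

## 1 Introduction

This paper determines how fast the discrete optimal controls converge in the problem of Antil, Brown and Sayas [2]. A piezoelectric body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with boundary $\Gamma$. Its displacement $u$ is driven by the electric flux $z$ on $\Gamma$, and one minimizes

$$\frac12\int_0^T\|u-u_d\|_\rho^2\,dt+\frac\alpha2\int_0^T\|\dot z\|_\Gamma^2\,dt$$

over fluxes that start from zero, have zero mean on $\Gamma$, and satisfy $z_a\le z\le z_b$.

The main theorem of [2], Theorem 4.5 there, concerns a discretization in space only. It bounds the control error by four approximation errors, which involve the unknown optimal control, state and adjoint. These tend to zero by density, and no rate is obtained. A fully discrete scheme is tested in [2] but not analyzed. We prove the following for that scheme.

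1. Under the hypotheses of [2], the error in the control norm is at most a multiple of $\tau$ plus approximation constants of the static piezoelectric problem (Theorem 4.4).
2. If $\Gamma$ is connected, $z_a<0<z_b$ and $u_d\in H^1(0,T;\mathbf H^1_D)$, then $\tau$ improves to $\tau^2$ in the maximum-in-time norm. The same holds in the control norm for a postprocessed control (Theorem 4.7).
3. Assume in addition that $\Omega$ is a polygon or polyhedron with static regularity index $r\in(\frac12,\frac32]$, and use finite elements of degree at least $r$. Then the order is $h+\tau$, and on quasi-uniform meshes it is exact whenever the optimal control is nonzero. Cell averages in $L^1(\Gamma)$, the postprocessed control and the cost converge with order $h^{r+1/2}+\tau^2$ (Theorem 4.9, Corollary 4.10). Lower rates are given for $r\le\frac12$.

The difficulty is that the projection onto the admissible set is not a pointwise truncation. It consists of double obstacle problems in time, one for each point of $\Gamma$, coupled by the condition of zero mean. We show that the multiplier of this condition is stable in the maximum norm, and that the solutions of the obstacle problems have a second derivative along $\Gamma$ that is a measure, when their data are smooth.

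We know of no error analysis for this control problem beyond [2]. For the scalar wave equation, Engel, Trautmann and Vexler [10] obtain second order for undiscretized controls of bounded variation, under structural assumptions on the adjoint. Superconvergence and postprocessing for piecewise constant controls originate with Meyer and Rösch [15], and we borrow their plan of comparing with a nearby auxiliary control. For elliptic Neumann control see [14, 17]. The results of this type for constrained controls in [14, 15, 17] use a pointwise projection formula and an assumption on the active set.

Several of our tools are classical. We compare wave equations through static solution operators as in Baker and Bramble [4]. Lemma 3.2 is a case of the regularity theory of Barbu [5] and Brezis [7], and Proposition 3.4 uses Falk's argument [11]. Lemma B.2 is a one-dimensional form of the pointwise estimates of Baiocchi [3] and Nitsche [16]. Such estimates rely on comparison, since duality does not give second order for obstacle problems in general [9]. That truncation preserves boundedness of the Hessian as a measure is due to Savaré [18]. Proposition 4.8 rests on an analogue for the double obstacle problem.

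Section 2 states the continuous and discrete problems. Section 3 treats stability, optimality and regularity of the control. Section 4 contains the error analysis. The stability estimates are proved in Appendix A and the results on obstacle problems in Appendix B.

## 2 The control problem and its discretization

Let $d\ge2$ and let $\Gamma_D\subset\Gamma$ be the clamped part of the boundary, possibly empty. As in [2], the coefficients are bounded and measurable. The elasticity tensor $\mathcal C$ is symmetric, takes values in symmetric matrices and is uniformly positive on them. The piezoelectric tensor $\mathcal E$ maps vectors to symmetric matrices. The permittivity $\kappa$ is symmetric and uniformly positive definite, and the density $\rho$ is bounded away from zero.

We write $H=\mathbf L^2(\Omega)$ with the $\rho$-weighted product $(\cdot,\cdot)$ and norm $\|\cdot\|_\rho$, and

$$V=\{w\in\mathbf H^1(\Omega):w|_{\Gamma_D}=0\},\qquad W=\{\varphi\in H^1(\Omega):G\varphi=0\}.$$

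Here $G$ is a bounded linear functional with $G1\ne0$. The product of $H$ also denotes the pairing in $V\subset H\subset V'$. The product and norm of $L^2(\Gamma)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$, the subspace of functions of zero mean is $L^2_0(\Gamma)$, and $\gamma$ is the trace. A bare integral sign means integration over $(0,T)$, and $L^2(V)$ stands for $L^2(0,T;V)$, and so on.

### 2.1 The state equation

With the linear strain $\varepsilon(\cdot)$ and the unweighted product $(\cdot,\cdot)_\Omega$, put

$$a((u,\psi),(w,\varphi))=(\mathcal C\varepsilon(u)+\mathcal E\nabla\psi,\varepsilon(w))_\Omega+(\kappa\nabla\psi-\mathcal E^\top\varepsilon(u),\nabla\varphi)_\Omega .$$

For a flux $y$, the displacement and potential satisfy $u(0)=\dot u(0)=0$ and

$$(\ddot u,w)+a((u,\psi),(w,\varphi))=-\langle y,\gamma\varphi\rangle\qquad\forall (w,\varphi)\in V\times W.$$

Define $\Psi:V\to W$ by $(\kappa\nabla\Psi w,\nabla\varphi)_\Omega=(\mathcal E^\top\varepsilon(w),\nabla\varphi)_\Omega$ for all $\varphi\in W$, and set

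$$(Au,w)=(\mathcal C\varepsilon(u),\varepsilon(w))_\Omega+(\kappa\nabla\Psi u,\nabla\Psi w)_\Omega,\qquad (By,w)=\langle y,\gamma\Psi w\rangle .$$

Taking $\varphi=\Psi w$ in the electric equation eliminates $\psi$ and leaves

$$\ddot u+Au=By,\qquad u(0)=\dot u(0)=0. \tag{2.1}$$

We write $u=Sy$. By Korn's inequality, $L=A+I:V\to V'$ is symmetric and coercive. Let $K=L^{-1}$ and $M=KB$.

### 2.2 The control problem

Let $\mathcal Y=\{v\in H^1(0,T):v(0)=0\}$ with norm $\|\dot v\|_{L^2(0,T)}$. The control space is

$$\mathcal Z=\{y\in H^1(L_0^2(\Gamma)):y(0)=0\}\subset L^2(\Gamma;\mathcal Y),\qquad [y,y']=\int\langle\dot y,\dot y'\rangle .$$

Given $z_a\le0\le z_b$, let $\mathcal Z_{\rm ad}=\{y\in\mathcal Z:z_a\le y\le z_b\}$. For $\alpha>0$ and $u_d\in L^2(V)$, the optimal control $z$ is the unique minimizer over $\mathcal Z_{\rm ad}$ of the continuous, strongly convex functional

$$j(y)=\tfrac12\|Sy-u_d\|_{L^2(H)}^2+\tfrac\alpha2\|y\|_{\mathcal Z}^2 .$$

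The targets considered in [2] belong to $C([0,T];V)$, so they are covered.

### 2.3 The fully discrete scheme

Take finite-dimensional spaces $V_h\subset V$ and $W_h\subset W$. Replacing $V,W$ by them defines $\Psi_h,A_h,B_h,L_h$. The form of $L_h$ is bounded and coercive on $V_h$, uniformly in $h$. Define $K_h:V'\to V_h$ by $(L_hK_hf,w)=(f,w)$ for $w\in V_h$, and let $M_h=L_h^{-1}B_h$.

Let $t_n=n\tau$ with $\tau=T/N$. Denote by $I_\tau$ the piecewise linear interpolation in time and by $P_\tau$ the $L^2$ projection onto piecewise constants in time. We set $S_{\rm fd}y=w$, where $w,v$ are continuous, piecewise linear, $V_h$-valued, and

$$\dot w=P_\tau v,\qquad \dot v+A_hP_\tau w=B_hP_\tau y,\qquad w(0)=v(0)=0. \tag{2.2}$$

For piecewise linear $y$ this is the Crank–Nicolson method.

Let $\Gamma_h$ be a finite partition of $\Gamma$ into cells of positive measure, and let $\Pi_h$ take cell averages. Then $\Pi_hI_\tau$ is an orthogonal projection in $\mathcal Z$ that maps $\mathcal Z_{\rm ad}$ into itself. Its range $\mathcal Z_{\rm fd}$ is the discrete control space of [2, Section 5.1]. The discrete control $z_{\rm fd}$ is the minimizer over $\mathcal Z_{\rm fd}\cap\mathcal Z_{\rm ad}$ of

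$$j_{\rm fd}(y)=\tfrac12\|S_{\rm fd}y-u_d\|_{L^2(H)}^2+\tfrac\alpha2\|y\|_{\mathcal Z}^2 .$$

The symbol $\lesssim$ hides constants that depend only on $\Omega,\Gamma_D,G,T,\alpha$ and the materials. Constants $C,c>0$ may also depend on $u_d,z_a,z_b$ and, in Section 4.4, on the fixed parameters of the finite element family. No constant depends on $h$ or $\tau$.

## 3 Stability and optimality conditions

### 3.1 State and adjoint problems

For $f\in L^2(V)$, let $p$ solve $\ddot p+Ap=f$ with $p(T)=\dot p(T)=0$. Put $Rf=\gamma\Psi p$ and $\partial^{-1}p(t)=\int_t^Tp$. Integration by parts gives

$$\int(f,Sy)=\int(By,p)=\int\langle Rf,y\rangle . \tag{3.1}$$

**Proposition 3.1.**

(a) Let $y\in H^1(L^2_0(\Gamma))$, let $u=Sy$, and let $(w,v)$ solve (2.2). Then
$$\|u\|_{L^\infty(V)}+\|\dot u\|_{L^\infty(H)}+\|w\|_{L^\infty(V)}+\|v\|_{L^\infty(H)}\lesssim\|y\|_{H^1(L^2(\Gamma))}.$$

(b) Let $y\in\mathcal Z\cap H^2(L^2(\Gamma))$, let $u=Sy$, and let $(w,v)$ solve (2.2) with datum $I_\tau y$. Then
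$$\|\dot u\|_{L^\infty(V)}+\|\ddot u\|_{L^\infty(H)}+\|\dot w\|_{L^\infty(V)}+\|\dot v\|_{L^\infty(H)}\lesssim\|y\|_{H^2(L^2(\Gamma))}.$$

(c) We have $p\in C^1([0,T];V)$ and
$$\|Lp\|_{L^\infty(H)}+\|\dot p\|_{L^\infty(V)}+\|\ddot p\|_{L^2(H)}+\|L\partial^{-1}p\|_{L^\infty(V)}\lesssim\|f\|_{L^2(V)}.$$
The same holds with $A_h,L_h$ in place of $A,L$ when $f\in L^2(V_h)$.

(d) If $f\in H^1(V)$, then $\|L\dot p\|_{L^\infty(H)}+\|\ddot p\|_{L^\infty(V)}\lesssim\|f\|_{H^1(V)}$.

The proof is in Appendix A.

### 3.2 Gradient and projection

Define $g,g_{\rm fd}\in\mathcal Z$ by requiring, for all $y\in\mathcal Z$,

$$\alpha[g,y]=-\int(Sz-u_d,Sy),\qquad \alpha[g_{\rm fd},y]=-\int(S_{\rm fd}z_{\rm fd}-u_d,S_{\rm fd}y).$$

Let $\mathcal Q$ and $\mathcal Q_{\rm fd}$ be the projections in $\mathcal Z$ onto $\mathcal Z_{\rm ad}$ and $\mathcal Z_{\rm fd}\cap\mathcal Z_{\rm ad}$. The optimality conditions are $z=\mathcal Qg$ and $z_{\rm fd}=\mathcal Q_{\rm fd}g_{\rm fd}$. We also introduce

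$$\tilde z=\mathcal Q_{\rm fd}\,g,\qquad z^\star=\mathcal Q\,g_{\rm fd}.$$

The first is an auxiliary control. The second is the *postprocessed control*. It is determined by the discrete adjoint and involves no further wave equation.

By (3.1), $\dot g(T)=0$ and $\alpha\ddot g$ equals $R(Sz-u_d)$ minus its mean over $\Gamma$. Since $j(z)\le j(0)$, Proposition 3.1 gives

$$\|z\|_{\mathcal Z}+\|\ddot g\|_{C^1([0,T];H^{1/2}(\Gamma))}\lesssim\|u_d\|_{L^2(V)}. \tag{3.2}$$

### 3.3 Regularity of the optimal control

**Lemma 3.2.** Let $X$ be a separable Hilbert space and $\mathcal A\subset X$ a closed convex set containing $0$. Let $b\in H^2(X)$ with $b(0)=\dot b(T)=0$. Let $\zeta$ minimize $\int\|\dot\zeta-\dot b\|^2$ among the $\mathcal A$-valued functions in $H^1(X)$ that vanish at $0$. Then $\zeta\in H^2(X)$, $\dot\zeta(T)=0$, and for almost every $t$,

$$(\ddot\zeta(t)-\ddot b(t),c-\zeta(t))_X\le0\quad\forall c\in\mathcal A,\qquad\quad \|\ddot\zeta(t)\|\le\|\ddot b(t)\| .$$

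*Proof.* Replace the constraint by the penalty $\epsilon^{-1}\int\operatorname{dist}(\zeta,\mathcal A)^2$. The minimizer satisfies $\ddot\zeta_\epsilon=\ddot b+\nu_\epsilon$ and $\dot\zeta_\epsilon(T)=0$, where $\nu_\epsilon=\epsilon^{-1}(I-P_{\mathcal A})\zeta_\epsilon$. The map $I-P_{\mathcal A}$ is Lipschitz and monotone, and $\nu_\epsilon(0)=0$. Hence $\int(\ddot\zeta_\epsilon,\nu_\epsilon)_X=-\int(\dot\zeta_\epsilon,\dot\nu_\epsilon)_X\le0$, and $\zeta_\epsilon$ is bounded in $H^2(X)$. By lower semicontinuity every weak limit is feasible and optimal, so it equals $\zeta$.

Test the variational inequality with $\zeta+\phi(c-\zeta)$, where $\phi\in C_c^\infty(0,T)$, $0\le\phi\le1$, and $c$ runs over a countable dense subset of $\mathcal A$. This gives the first inequality. Now take $c=\zeta(t\pm s)$, add, divide by $s^2$ and let $s\to0$. We get $(\ddot\zeta-\ddot b,\ddot\zeta)_X\le0$, which gives the second. ∎

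We apply this with $X=L^2(\Gamma)$, $b=g$ and $\mathcal A=\{c\in L^2_0(\Gamma):z_a\le c\le z_b\}$. It yields

$$\dot z(T)=0,\qquad\|\ddot z(t)\|_\Gamma\le\|\ddot g(t)\|_\Gamma\lesssim\|u_d\|_{L^2(V)}. \tag{3.3}$$

**Lemma 3.3.** For almost every $(x,x')\in\Gamma\times\Gamma$,
$$\|z(x)-z(x')\|_{\mathcal Y}\le\|g(x)-g(x')\|_{\mathcal Y}.$$
Consequently $\|z-\Pi_hz\|_{\mathcal Z}\le\|g-\Pi_hg\|_{\mathcal Z}$, and $z(t)\in H^{1/2}(\Gamma)$ for every $t$.

*Proof.* Let $\chi$ be the indicator function of the symmetric set where
$$E(x,x')=\big((z-g)(x)-(z-g)(x'),\,z(x)-z(x')\big)_{\mathcal Y}$$
is positive. The function
$$y(x)=z(x)+|\Gamma|^{-1}\int_\Gamma\chi(x,x')(z(x')-z(x))\,dx'$$
has zero mean and is a convex combination of values of $z$, so it is admissible. After symmetrization, $[z-g,y-z]\ge0$ reads $\iint\chi E\le0$. Thus $E\le0$ almost everywhere, which proves the inequality.

For the consequences, integrate its square over $F\times F$ for each cell $F$, and over $\Gamma\times\Gamma$ against $|x-x'|^{-d}$, using (3.2). ∎

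**Proposition 3.4.** $\|z-\tilde z\|_{\mathcal Z}\le\|g-\Pi_hg\|_{\mathcal Z}+\tau\|\ddot g\|_{L^2(L^2(\Gamma))}$.

*Proof.* Put $\hat z=\Pi_hI_\tau z$ and $\hat g=\Pi_hI_\tau g$. The two variational inequalities and orthogonality give

$$\|z-\tilde z\|_{\mathcal Z}^2\le[\tilde z-g,\tilde z-z]\le[\tilde z-g,\hat z-z]=[g-\hat g,z-\hat z].$$

By Lemma 3.3 and (3.3), the norms of $g-\hat g$ and $z-\hat z$ are both at most the stated bound. ∎

## 4 Convergence and error analysis

### 4.1 Estimates for the Galerkin discretization

Let $\mathcal T(f,y)=(u,\psi)\in V\times W$ solve the coercive static problem

$$(u,w)+a((u,\psi),(w,\varphi))=(f,w)-\langle y,\gamma\varphi\rangle\qquad\forall(w,\varphi)\in V\times W. \tag{4.1}$$

Then $u=Kf+My$, its Galerkin approximation is $K_hf+M_hy$, and $\mathcal T(f,0)=(Kf,\Psi Kf)$. Writing $\operatorname{dist}$ for the $H^1$ distance to $V_h\times W_h$, we define

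$$\eta_0=\sup_{\|f\|_\rho\le1}\operatorname{dist}\mathcal T(f,0),\qquad \eta_1=\sup_{\|f\|_V\le1}\operatorname{dist}\mathcal T(f,0),\qquad \eta_\Gamma=\sup_{y\in L_0^2(\Gamma),\,\|y\|_\Gamma\le1}\operatorname{dist}\mathcal T(0,y),$$

$$\eta_\Pi=\|(I-\Pi_h)\gamma\Psi K\|_{H\to L^2(\Gamma)},\qquad \eta_*=\eta_0^2+\eta_1\eta_\Gamma .$$

These numbers are bounded, and $\eta_*\lesssim\eta_0$. The operators involved are compact, so all of them tend to zero under the density hypothesis of [2, Corollary 4.6].

**Lemma 4.1.** The operator $J_h=K_hL:V\to V_h$ is uniformly bounded, and

$$\|(K-K_h)f\|_\rho\lesssim\eta_0^2\|f\|_\rho,\qquad |(f,(M-M_h)y)|\lesssim\eta_1\eta_\Gamma\|f\|_V\|y\|_\Gamma,\qquad\|w-J_hw\|_\rho\lesssim\eta_0\|w\|_V .$$

*Proof.* Boundedness follows from the uniform coercivity of $L_h$. Céa's lemma applies to (4.1). Replacing the test function $\varphi$ by $-\varphi$ turns the form in (4.1) into a symmetric form $a^s$. If $U_h$ is the Galerkin approximation of $U=(u,\psi)$, then
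$$(f,u-u_h)=a^s(\mathcal T(f,0)-\Theta_h,U-U_h)\qquad\forall\,\Theta_h\in V_h\times W_h.$$
This gives the first two bounds. The third follows from $(f,w-J_hw)=(Lw,(K-K_h)f)$ and Céa's lemma. ∎

**Proposition 4.2.** For $y\in\mathcal Z$,

$$\Big|\int(f,Sy-S_{\rm fd}y)\Big|\lesssim(\tau+\eta_0)\|f\|_{L^2(V)}\|y\|_{\mathcal Z}, \tag{4.2}$$

$$\Big|\int(f,Sy-S_{\rm fd}y)\Big|\lesssim(\tau^2+\eta_*)\|f\|_{H^1(V)}\|y\|_{\mathcal Z}. \tag{4.3}$$

If also $y\in H^2(L^2(\Gamma))$ and $f\in L^2(V_h)$, then

$$\Big|\int(f,Sy-S_{\rm fd}I_\tau y)\Big|\lesssim(\tau^2+\eta_*)\|f\|_{L^2(V)}\|y\|_{H^2(L^2(\Gamma))}. \tag{4.4}$$

*Proof.* Let $p$ be the adjoint with datum $f$, let $(w,v)$ solve (2.2), and put $P^\perp=I-P_\tau$. Two integrations by parts, using $\dot w=P_\tau v$, give

$$\int(f,w)=\int(\dot p,P^\perp v)+\int(Ap,P^\perp w)+\int(p,\dot v-P_\tau w)+\int(Lp,P_\tau w).$$

By (2.2), $P_\tau w=M_hP_\tau y-K_h(\dot v-P_\tau w)$. By (3.1), $\int(f,Sy)=\int(Lp,My)$. Therefore

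$$\begin{aligned}\int(f,Sy-w)={}&\int(Lp,(M-M_h)y)+\int(Lp,M_hP^\perp y)-\int(Ap,P^\perp w)\\&-\int(\dot p,P^\perp v)-\int(p-J_hp,\dot v-P_\tau w).\end{aligned}$$

Normalize the norms of $f$ and $y$ to one. We estimate the five terms with Proposition 3.1 and Lemma 4.1.

The first term equals $\int(L\partial^{-1}p,(M-M_h)\dot y)$, so it is $\lesssim\eta_1\eta_\Gamma$.

The second and third terms are $\lesssim\tau$. If $f\in H^1(V)$, we may also apply $P^\perp$ to $Lp$ and $Ap$, and part (d) of Proposition 3.1 gives $\tau^2$.

For the fourth term let $\phi=P^\perp\dot p$. The term equals $\int(\phi,v)$ up to sign, so it is $\lesssim\tau$. If $f\in H^1(V)$, then $\|\phi\|_{L^2(V)}\lesssim\tau$, and we split

$$\int(\dot p,P^\perp v)=\int(J_h\phi,P^\perp v)+\int(\phi-J_h\phi,P^\perp v).$$

On each time step $P^\perp v=(t-t_{n-1/2})\dot v$, and (2.2) gives $|(\dot v,\chi)|\lesssim\|\chi\|_V$ for $\chi\in V_h$. So the sum is $\lesssim\tau^2+\tau\eta_0\lesssim\tau^2+\eta_0^2$.

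The fifth term equals $\int(\dot p-J_h\dot p,v)+\int(p-J_hp,P_\tau w)$, which is $\lesssim\eta_0$. If $f\in H^1(V)$, it is $\lesssim\eta_0^2$, because $I-J_h=(K-K_h)L$. This proves (4.2) and (4.3).

For (4.4), let $p_h$ solve $\ddot p_h+A_hp_h=f$ with zero final data. Let $u=Sy$, and let $(w,v)$ have datum $I_\tau y$. Using $p_h=K_hL_hp_h$ and $u=My-K(\ddot u-u)$, we obtain

$$\int(f,u)=\int(L_hp_h,My)-\int(L_hp_h,(K-K_h)(\ddot u-u)).$$

The first identity of this proof, written for $p_h$, and (2.2) give

$$\int(f,w)=\int(\dot p_h,P^\perp v)+\int(A_hp_h,P^\perp w)+\int(p_h,B_hP_\tau I_\tau y).$$

Since $(L_hp_h,M_hy)=(p_h,B_hy)$, subtraction yields

$$\begin{aligned}\int(f,u-w)={}&\int(L_h\partial^{-1}p_h,(M-M_h)\dot y)-\int(L_hp_h,(K-K_h)(\ddot u-u))\\&+\int(p_h,B_h(y-I_\tau y))+\int(P^\perp p_h,B_hP^\perp I_\tau y)\\&-\int(P^\perp\dot p_h,P^\perp v)-\int(A_hP^\perp p_h,P^\perp w).\end{aligned}$$

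By Proposition 3.1(b),(c), the first line is $\lesssim\eta_*$ and each remaining term is $\lesssim\tau^2$. ∎

### 4.2 Convergence of the fully discrete control problem

Define the functional $\mathcal R$ on $\mathcal Z$ by
$$\mathcal R(y)=\int(Sz-u_d,Sy)-\int(S_{\rm fd}\tilde z-u_d,S_{\rm fd}y).$$

**Lemma 4.3.** $\|z_{\rm fd}-\tilde z\|_{\mathcal Z}+\|g_{\rm fd}-g\|_{\mathcal Z}+\|z^\star-z\|_{\mathcal Z}\lesssim\|\mathcal R\|_{\mathcal Z'}$.

*Proof.* Let $y_0=z_{\rm fd}-\tilde z$. By definition,
$$\alpha[g_{\rm fd}-g,y]=\mathcal R(y)-\int(S_{\rm fd}y_0,S_{\rm fd}y).$$
Since $\mathcal Q_{\rm fd}$ is a projection onto a convex set, $\|y_0\|_{\mathcal Z}^2\le[g_{\rm fd}-g,y_0]\le\alpha^{-1}\mathcal R(y_0)$. This bounds $y_0$, and the identity then bounds $g_{\rm fd}-g$. Finally, $\mathcal Q$ is nonexpansive. ∎

With $e=I_\tau z-\tilde z=I_\tau(z-\tilde z)$ we split

$$\mathcal R(y)=\int(Sz-u_d,Sy-S_{\rm fd}y)+\int(S_{\rm fd}y,Sz-S_{\rm fd}I_\tau z)+\int(S_{\rm fd}y,S_{\rm fd}e). \tag{4.5}$$

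Because $Rf=\gamma\Psi K(Lp)$, Proposition 3.1(c) gives

$$\|(I-\Pi_h)Rf\|_{L^\infty(L^2(\Gamma))}\lesssim\eta_\Pi\|f\|_{L^2(V)}. \tag{4.6}$$

Hence $\|g-\Pi_hg\|_{\mathcal Z}\lesssim\eta_\Pi\|u_d\|_{L^2(V)}$, and Proposition 3.4 gives

$$\|e\|_{\mathcal Z}\le\|z-\tilde z\|_{\mathcal Z}\lesssim(\tau+\eta_\Pi)\|u_d\|_{L^2(V)}. \tag{4.7}$$

**Theorem 4.4.** In the setting of Section 2,

$$\|z-z_{\rm fd}\|_{\mathcal Z}\lesssim(\tau+\eta_\Pi+\eta_0)\|u_d\|_{L^2(V)} .$$

If $u_d\in H^1(V)$, then

$$\|z-z_{\rm fd}\|_{\mathcal Z}\lesssim(\tau+\eta_\Pi+\eta_*)\|u_d\|_{H^1(V)} .$$

*Proof.* By (3.3) and Proposition 3.1, $\|z\|_{H^2(L^2(\Gamma))}+\|Sz\|_{H^1(V)}\lesssim\|u_d\|_{L^2(V)}$, and $\|S_{\rm fd}y\|_{L^2(V)}\lesssim\|y\|_{\mathcal Z}$. In (4.5), bound the first term by (4.2) or (4.3), the second by (4.4), and the third by (4.7). Lemma 4.3 and (4.7) finish the proof. ∎

### 4.3 Second order in time

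In this subsection we assume

$$\Gamma\text{ is connected},\qquad z_a<0<z_b,\qquad u_d\in H^1(V). \tag{4.8}$$

Apply (4.2) and (3.1) to the last term of (4.5), and use (4.7). The argument of Theorem 4.4 then gives

$$\|\mathcal R\|_{\mathcal Z'}\le C\Big(\tau^2+\eta_*+\eta_\Pi^2+\sup_{\|f\|_{L^2(V)}\le1}\int\langle Rf,e\rangle\Big). \tag{4.9}$$

So we need to estimate $e$ in norms without time derivatives.

Let $\Phi$ be the projection in $\mathcal Y$ onto $\{v:z_a\le v\le z_b\}$, and let $\Phi_\tau$ be the projection onto the piecewise linear elements of that set. Both are nonexpansive, and $\Phi_\tau=\Phi_\tau I_\tau$. We apply them at each point of $\Gamma$. A subscript $n$ denotes evaluation at $t_n$.

We use the following fact [6, Theorem B.1]: an integer-valued $H^{1/2}$ function on a connected open subset of Euclidean space is constant. By means of Lipschitz charts and a Lipschitz relabeling of values, it follows that a function in $H^{1/2}(\Gamma)$ with finitely many values is constant.

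**Lemma 4.5.** Assume (4.8).

(a) There are $\epsilon,m>0$ and $\ell\in(0,T]$ such that, for every $s\in[0,T]$, the set
$$\{x\in\Gamma:\ z_a+\epsilon\le z(t,x)\le z_b-\epsilon\ \text{ for all }t\in[0,T]\text{ with }|t-s|\le\ell\}$$
has measure at least $2m$.

(b) There is $\Lambda\in\mathcal Y\cap W^{2,\infty}(0,T)$ with $\dot\Lambda(T)=0$ such that $z=\Phi(b)$, where $b=g+\Lambda$.

*Proof.* (a) Suppose that $z(s)$ took only the values $z_a,z_b$. By Lemma 3.3 it would be constant, and hence zero, which contradicts (4.8). So $z_a<z(s)<z_b$ on a set of positive measure. For almost every $x$, $z(\cdot,x)$ is continuous. Hence there is an integer $i=i(s)$ such that, on a set of positive measure, $z_a+1/i\le z(t,x)\le z_b-1/i$ whenever $|t-s|\le2/i$. Cover $[0,T]$ by finitely many of the intervals $|t-s|<1/i(s)$.

(b) Let $\nu=\ddot z-\ddot g$. By Lemma 3.2, $z(t)$ is the $L^2(\Gamma)$ projection of $z(t)+\nu(t)$ onto $\mathcal A$. This projection is the truncation of $z(t)+\nu(t)-\lambda(t)$ to $[z_a,z_b]$, where the number $\lambda(t)$ is chosen, by the intermediate value theorem, to give zero mean. Thus

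$$(\nu-\lambda)(c-z)\le0\quad\text{a.e., for all }c\in[z_a,z_b].$$

In particular $\lambda(t)$ is the mean of $\nu(t)$ over $\{z_a<z(t)<z_b\}$. So $\lambda$ is measurable, and it is bounded by (a) and (3.3). Solve $\ddot\Lambda=\lambda$ with $\Lambda(0)=\dot\Lambda(T)=0$. Integrating the last inequality by parts in time gives the variational inequality for $z(x)=\Phi(b(x))$. ∎

Define

$$\zeta=\Phi_\tau(b),\qquad\check z=\Phi_\tau(\Pi_hb),\qquad\mathcal D=\max_n\|\Pi_h\zeta_n-\check z_n\|_{L^1(\Gamma)} .$$

The number $\mathcal D$ measures how far averaging is from commuting with the obstacle problem. Nonexpansiveness and (4.6) give

$$\|\zeta-\check z\|_{L^2(\Gamma;\mathcal Y)}+\mathcal D\le C\eta_\Pi . \tag{4.10}$$

**Proposition 4.6.** Under (4.8),

$$\Big\|\max_n|z_n-\zeta_n|\Big\|_\Gamma\le C\tau^2,\qquad\max_n\|\tilde z_n-\check z_n\|_{L^\infty(\Gamma)}\le C(\tau^2+\mathcal D+\eta_\Pi^2).$$

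The proof is in Appendix B.

**Theorem 4.7.** Under (4.8),

$$\max_{0\le t\le T}\|z(t)-z_{\rm fd}(t)\|_\Gamma+\|z-z^\star\|_{\mathcal Z}\le C(\tau^2+\eta_\Pi+\eta_*).$$

*Proof.* The function $e$ is piecewise linear in time, with

$$e_n=(z_n-\zeta_n)+(\zeta_n-\check z_n)+(\check z_n-\tilde z_n). \tag{4.11}$$

Proposition 4.6 and (4.10) give $\|e\|_{L^\infty(L^2(\Gamma))}\le C(\tau^2+\eta_\Pi)$. Insert this in (4.9) and use Lemma 4.3. Then write $z-z_{\rm fd}=(z-I_\tau z)+e+(\tilde z-z_{\rm fd})$. By (3.3), the first summand is $O(\tau^2)$ in $L^\infty(L^2(\Gamma))$. ∎

### 4.4 Finite element rates

Now let $\Omega$ be a Lipschitz polygon or polyhedron, so that $d\in\{2,3\}$. We take shape-regular simplicial meshes of size $h\le1$ that resolve $\Gamma_D$ and the faces of $\Omega$. The spaces $V_h,W_h$ are the Lagrange spaces of degree $k\ge1$ within $V,W$, and $\Gamma_h$ is the induced partition. For some $0<r\le\min\{k,\frac32\}$ we assume the usual shift property of the static problem.

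**(H$_r$)** The following maps are bounded:

- $f\mapsto\mathcal T(f,0)$, from $H$ to $H^{1+\min\{r,1\}}(\Omega)^{d+1}$ and from $V$ to $H^{1+r}(\Omega)^{d+1}$;
- $y\mapsto\mathcal T(0,y)$, from $L^2_0(\Gamma)$ to $H^{1+\min\{r,1/2\}}(\Omega)^{d+1}$.

This hypothesis involves neither time nor the control problem. For example, take a clamped convex polygon, constant isotropic $\mathcal C$ and $\kappa$, and a smooth $\mathcal E$ supported in the interior. Interior regularity reduces (H$_1$) to the known shift theorems for the Lamé and Laplace operators [12, 13].

Put $\sigma=\min\{2r,r+\frac12\}$. On a face $\Sigma$, we write $H^s(\Sigma)$ for the restrictions of functions in $H^s(\mathbb R^{d-1})$. Scott–Zhang interpolation [19], corrected by a constant to satisfy $G\varphi=0$, and the trace theorem on each face give

$$\eta_0\le Ch^{\min\{r,1\}},\quad\eta_1\le Ch^r,\quad\eta_\Gamma\le Ch^{\min\{r,1/2\}},\quad\eta_*\le Ch^\sigma,\quad\eta_\Pi\le Ch^{\min\{r+1/2,1\}}. \tag{4.12}$$

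Suppose that $r>\frac12$. Then Proposition 3.1(c), (H$_r$) and Sobolev embedding yield

$$\|Rf\|_{L^\infty((0,T)\times\Gamma)}\le C\|f\|_{L^2(V)},\qquad g|_\Sigma\in H^\sigma(\Sigma;\mathcal Y)\ \text{ for every face }\Sigma. \tag{4.13}$$

For the second statement, note that $\alpha\dot g$ differs from $-\gamma\Psi K(L\partial^{-1}p)$ by a function of time alone, where $p$ is the optimal adjoint, and that $L\partial^{-1}p\in L^\infty(V)$.

**Proposition 4.8.** Assume (4.8) and (H$_r$) with $r>\frac12$. Then $\mathcal D\le Ch^\sigma$.

The proof is in Appendix B.

**Theorem 4.9.** In the setting of this subsection, assume (H$_r$).

(a) We have $\|z-z_{\rm fd}\|_{\mathcal Z}\le C(\tau+h^{\min\{r,1\}})$. If $u_d\in H^1(V)$, the exponent improves to $\min\{2r,1\}$.

(b) Under (4.8),
$$\|z-z^\star\|_{\mathcal Z}+\max_t\|\Pi_hz(t)-z_{\rm fd}(t)\|_{L^1(\Gamma)}\le C(\tau^2+h^\sigma).$$

(c) Assume (4.8), $r>\frac12$, $z\ne0$, and that the meshes are quasi-uniform. Then, for small $h$ and $\tau$,
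$$c(\tau+h)\le\|z-z_{\rm fd}\|_{\mathcal Z}\le C(\tau+h),$$
$$c(\tau^2+h)\le\max_t\|z(t)-z_{\rm fd}(t)\|_\Gamma\le C(\tau^2+h).$$

*Proof.* Part (a), part (b) for $r\le\frac12$, and the upper bounds in (c) follow from Theorems 4.4 and 4.7 with (4.12).

For (b) with $r>\frac12$, apply $\Pi_h$ to (4.11). Propositions 4.6 and 4.8 give
$$\|\Pi_he\|_{L^\infty(L^1(\Gamma))}\le C(\tau^2+h^\sigma).$$
If $\|f\|_{L^2(V)}\le1$, then (4.6), (4.7) and (4.13) give

$$\int\langle Rf,e\rangle=\int\langle(I-\Pi_h)Rf,e\rangle+\int\langle Rf,\Pi_he\rangle\le C\big(h(h+\tau)+\tau^2+h^\sigma\big).$$

By (4.9) and $\sigma\le2$, we get $\|\mathcal R\|_{\mathcal Z'}\le C(\tau^2+h^\sigma)$. Now use Lemma 4.3 and $\Pi_hz-z_{\rm fd}=\Pi_h(z-I_\tau z)+\Pi_he+(\tilde z-z_{\rm fd})$.

We prove the lower bounds in (c) for every element of $\mathcal Z_{\rm fd}$. Since $z(0)=\dot z(T)=0$ and $z\ne0$, we have $\ddot z\ne0$. Measure distances in $L^2(L^2(\Gamma))$. The distance from $\dot z$ to the piecewise constants in time is $\tau(\|\ddot z\|/\sqrt{12}+o(1))$. The distance from $z$ to the discontinuous piecewise linears in time is $\tau^2(\|\ddot z\|/\sqrt{720}+o(1))$. Both formulas follow from Taylor expansion for smooth functions and extend by density. They give the lower bounds in $\tau$.

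Next choose $t$ with $\phi=z(t)\ne0$. This function has zero mean and lies in $H^{1/2}(\Gamma)$, so it takes infinitely many values. It is therefore nonconstant on some face $\Sigma$. It belongs to $H^1(\Sigma)$, because $z=\Phi(b)$, $\Phi$ is Lipschitz and (4.13) holds. For smooth $\phi'$, Taylor expansion, quasi-uniformity and Poincaré's inequality give, in $L^2(\Sigma)$ norms,

$$\|\phi-\Pi_h\phi\|\ge ch\|\nabla\phi'\|-C_{\phi'}h^2-h\|\nabla(\phi-\phi')\|,$$

with $c$ independent of $\phi'$. Choosing $\phi'$ close to $\phi$ gives a lower bound of order $h$. It applies to both norms, since $\|y(t)\|_\Gamma\le\sqrt T\|y\|_{\mathcal Z}$. ∎

The experiments in [2, Section 5.3] monitor the integrals of the control over faces, its squared norm and the cost. Part (b) covers the first of these, and the next result covers the other two.

**Corollary 4.10.** Assume (4.8) and (H$_r$) with $r>\frac12$. Then

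$$\big|\|z\|_{\mathcal Z}^2-\|z_{\rm fd}\|_{\mathcal Z}^2\big|+|j(z)-j_{\rm fd}(z_{\rm fd})|\le C(\tau^2+h^{r+1/2}).$$

*Proof.* Define $g_d\in\mathcal Z$ by $[g_d,y]=\int(u_d,Sy)$. Each $\phi\in\{g,g_d,z\}$ satisfies $\dot\phi(T)=0$, $\|\phi-\Pi_h\phi\|_{\mathcal Z}\le Ch$ and $\ddot\phi\in L^\infty((0,T)\times\Gamma)$. For $g$ and $g_d$ use (4.6) and (4.13). For $z$ use Lemma 3.3, and Lemma 3.2 applied to $z(x)=\Phi(b(x))$. By Theorem 4.9(b),

$$[\phi,z-z_{\rm fd}]=[\phi-\Pi_h\phi,z-\Pi_hz]-\int\langle\ddot\phi,\Pi_hz-z_{\rm fd}\rangle=O(\tau^2+h^\sigma).$$

The first estimate follows from $\|z\|_{\mathcal Z}^2-\|z_{\rm fd}\|_{\mathcal Z}^2=2[z,z-z_{\rm fd}]-\|z-z_{\rm fd}\|_{\mathcal Z}^2$. For the second, the definitions of $g$ and $g_{\rm fd}$ give

$$\begin{aligned}2\big(j(z)-j_{\rm fd}(z_{\rm fd})\big)={}&-[\alpha g+g_d,z-z_{\rm fd}]-\alpha[g-g_{\rm fd},z_{\rm fd}]\\&-\int(u_d,Sz_{\rm fd}-S_{\rm fd}z_{\rm fd})+\alpha\big(\|z\|_{\mathcal Z}^2-\|z_{\rm fd}\|_{\mathcal Z}^2\big).\end{aligned}$$

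Lemma 4.3 and (4.3) bound the two terms not yet treated. ∎

**Remark.** The implementation in [2] replaces $u_d$ by the projection of $I_\tau u_d$ onto $V_h$. The projection changes the discrete cost only by a constant. The interpolation adds $\int(I_\tau u_d-u_d,S_{\rm fd}y)$ to $\mathcal R(y)$. The upper bounds in Theorems 4.4, 4.7 and 4.9 therefore remain valid with the extra term $\|u_d-I_\tau u_d\|_{L^2(H)}$. This term is $O(\tau)$ for $u_d\in H^1(H)$ and $O(\tau^2)$ for $u_d\in H^2(H)$.

## 5 Conclusion

We have replaced the qualitative convergence theorem of [2] by rates for the fully discrete problem. First order in time holds in the generality of [2], and second order holds under (4.8). With (4.8) and static regularity index $r>\frac12$, the finite element error on quasi-uniform meshes has exact order $h+\tau$ for every nonzero optimal control. Under the same hypotheses the averaged and postprocessed controls converge faster.

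The estimates concern exact minimizers of the discrete functional and the exact projection $z^\star$. We have not determined the index $r$ for the mixed boundary conditions used in the experiments of [2]. We do not claim that the exponent $\sigma$ is optimal, nor have we tracked the dependence of the constants on $\alpha$.

## Appendix A. Proof of Proposition 3.1

### A.1 The state equation

The operator $A$ is nonnegative and self-adjoint in $H$, with form domain $V$. Let $\mathsf c(t)=\cos(t\sqrt A)$ and $\mathsf s(t)=\int_0^t\mathsf c$. By spectral calculus, uniformly for $0\le t\le T$, $\mathsf c(t)$ is bounded on $V'$, $H$ and $V$, and $\mathsf s(t)$ is bounded from $V'$ to $H$, from $H$ to $V$, and from $V$ to $D(A)$.

From $u(t)=\int_0^t\mathsf s(t-s)By(s)\,ds$ we obtain

$$\dot u(t)=\mathsf s(t)By(0)+\int_0^t\mathsf s(t-s)B\dot y(s)\,ds,$$
$$Au(t)=By(t)-\mathsf c(t)By(0)-\int_0^t\mathsf c(t-s)B\dot y(s)\,ds .$$

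These identities give (a) for $u$. If $y(0)=0$, then $\dot u=S\dot y$, which gives (b) for $u$.

For (2.2), let $\bar y_i$ be the value of $P_\tau y$ on $(t_{i-1},t_i)$. Testing with $\dot w=P_\tau v$ gives

$$\tfrac12\|v_n\|_\rho^2+\tfrac12(A_hw_n,w_n)=\sum_{i\le n}(B_h\bar y_i,w_i-w_{i-1}).$$

Summation by parts bounds the right-hand side by a multiple of $\|y\|_{H^1(L^2(\Gamma))}\max_i\|w_i\|_V$. Since $\|w_n\|_\rho\le T\max_i\|v_i\|_\rho$, this proves (a), and also unique solvability.

For (b), put $q=B_hI_\tau y-A_hw$. Then $q(0)=0$, $\dot v=P_\tau q$ and $\dot q+A_hP_\tau v=B_hP_\tau\dot y$. So $(v,q)$ solves (2.2) with datum $\dot y$, and (a) applies.

### A.2 The adjoint equation

We have

$$p(t)=\int_t^T\mathsf s(s-t)f(s)\,ds,\qquad\dot p(t)=-\int_t^T\mathsf c(s-t)f(s)\,ds,$$
$$A\partial^{-1}p(t)=\int_t^T(I-\mathsf c(s-t))f(s)\,ds .$$

Together with $\ddot p=f-Ap$, these give (c). The same calculation applies to $A_h$, since $\|L_h^{1/2}\cdot\|_\rho$ is uniformly equivalent to $\|\cdot\|_V$ on $V_h$. For (d), integrate by parts to get

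$$\dot p(t)=-\mathsf s(T-t)f(T)+\int_t^T\mathsf s(s-t)\dot f(s)\,ds,$$

and apply $L$ or differentiate once more. ∎

## Appendix B. Proofs of Propositions 4.6 and 4.8

### B.1 The scalar obstacle problem

We extend all functions of time evenly about $T$, so that nodal values are indexed by $0\le n\le2N$. Let $\mathsf Ds_n=s_{n+1}-2s_n+s_{n-1}$. For $v\in\mathcal Y$, put $\zeta=\Phi_\tau(v)$ and $\theta_n=\zeta_n-v_n$. Then $\theta_0=\theta_{2N}=0$, and for $0<n<2N$ the variational inequality says

$$\zeta_n>z_a\ \Rightarrow\ \mathsf D\theta_n\ge0,\qquad\quad\zeta_n<z_b\ \Rightarrow\ \mathsf D\theta_n\le0. \tag{B.1}$$

We also use an elementary observation.

**(M)** If $\mathsf Ds_n\ge0$ whenever $s_n>0$, for $n$ in some range, then $\mathsf D(s^+)_n\ge0$ on that range. In particular, if the range is $0<n<2N$ and $s_0,s_{2N}\le0$, then $s\le0$.

Let $\omega_n=4T^2-(t_n-T)^2$. This sequence is concave. It is nonnegative for $-N\le n\le3N$ and lies in $[3T^2,4T^2]$ for $0\le n\le2N$.

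**Lemma B.1.** Let $\mu\ge0$.

(a) Let $\theta,\theta'$ correspond to $v,v'\in\mathcal Y$. If $|v_n-v_n'|\le\mu\omega_n$ for all $n$, then $|\theta_n-\theta'_n|\le\mu\omega_n$ for all $n$.

(b) Let $0<\ell\le T$, $0\le q_i\le\mu\omega_i$ and $q_0=q_{2N}=0$. Fix $n$, and suppose that $\mathsf Dq_i\ge0$ for all $0<i<2N$ with $|t_i-t_n|<\ell$. Then $q_n\le\mu(\omega_n-\ell^2)$.

*Proof.* (a) Let $s=\theta-\theta'-\mu\omega$. If $s_n>0$, then $\zeta_n>\zeta'_n$, so $\zeta_n>z_a$ and $\zeta'_n<z_b$. By (B.1), $\mathsf Ds_n\ge0$. Apply (M), and then exchange $v$ and $v'$.

(b) Extend $q$ by zero and let $i_0=\lceil\ell/\tau\rceil\le N$. Then $q$ is convex on the indices from $n-i_0$ to $n+i_0$. Hence
$$q_n\le\tfrac\mu2(\omega_{n-i_0}+\omega_{n+i_0})=\mu\big(\omega_n-(i_0\tau)^2\big)\le\mu(\omega_n-\ell^2).\qquad∎$$

**Lemma B.2.** Let $z_a<0<z_b$ and $v\in\mathcal Y\cap W^{2,\infty}(0,T)$ with $\dot v(T)=0$. Then
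$$\max_n|\Phi(v)_n-\Phi_\tau(v)_n|\le\tfrac12\tau^2\|\ddot v\|_{L^\infty}.$$

*Proof.* Let $\phi=\Phi(v)$ and $\epsilon=\frac12\tau^2\|\ddot v\|_{L^\infty}$. By Lemma 3.2, $\phi\in W^{2,\infty}(0,2T)$, $\|\ddot\phi\|_{L^\infty}\le\|\ddot v\|_{L^\infty}$, and $\ddot\phi\ge\ddot v$ where $\phi>z_a$.

Put $s_n=\phi_n-\zeta_n-\epsilon$, and suppose that $s_n>0$. Then $\phi_n>z_a+\epsilon$ and $\zeta_n<z_b$. If $\phi$ touched $z_a$ in $[t_{n-1},t_{n+1}]$, its derivative would vanish there, and Taylor's formula would give $\phi_n\le z_a+\epsilon$. So $\phi-v$ is convex on that interval, and
$$\mathsf Ds_n=\mathsf D(\phi-v)_n-\mathsf D\theta_n\ge0 .$$
By (M), $s\le0$. The opposite bound is symmetric. ∎

### B.2 The multiplier of the mean constraint (Proposition 4.6)

By (3.2), $\ddot g\in H^1(L^2(\Gamma))=L^2(\Gamma;H^1(0,T))$. Hence the function $x\mapsto\|\ddot b(\cdot,x)\|_{L^\infty}$ belongs to $L^2(\Gamma)$. Lemma B.2 now gives the first estimate.

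For the second we may assume that $\tau+\eta_\Pi$ is small, since $\tilde z$ and $\check z$ take values in $[z_a,z_b]$. The control $\tilde z$ solves a finite-dimensional quadratic program with linear constraints. Introducing a multiplier for the mean constraint gives a piecewise linear $\tilde\Lambda\in\mathcal Y$ with $\tilde z=\Phi_\tau(\Pi_hg+\tilde\Lambda)$. Thus

$$\tilde z=\Phi_\tau(\Pi_hb+\delta),\qquad\delta=\tilde\Lambda-I_\tau\Lambda,$$

and $\delta$ does not depend on $x$. Let $\mu=\max_i|\delta_i|/\omega_i$, attained at an index $n\le N$, and put

$$q_i(x)=|\tilde z_i(x)-\check z_i(x)-\delta_i| .$$

Lemma B.1(a) gives $q_i(x)\le\mu\omega_i$ for all $i$ and $x$.

By (4.7), (4.10) and the first estimate, the functions $\max_i|\tilde z_i-z_i|$ and $\max_i|\check z_i-z_i|$ have $L^2(\Gamma)$ norm at most $C(\tau+\eta_\Pi)$. Take $\epsilon,m,\ell$ from Lemma 4.5(a). By Chebyshev's inequality, both functions are smaller than $\epsilon$ outside a set of measure $m$. So there is a set of measure at least $m$ on which $\tilde z_i$ and $\check z_i$ both lie in $(z_a,z_b)$ whenever $|t_i-t_n|<\ell$.

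On that set, (B.1) shows that $\mathsf D(\tilde z-\check z-\delta)_i=0$ for these $i$, and so $\mathsf Dq_i\ge0$. Lemma B.1(b) gives $q_n\le\mu(\omega_n-\ell^2)$ there. Since $\tilde z_n$ has zero mean,

$$|\Gamma|\,\mu\omega_n=\Big|\int_\Gamma\delta_n\Big|\le\Big|\int_\Gamma\check z_n\Big|+\int_\Gamma q_n\le\Big|\int_\Gamma\check z_n\Big|+|\Gamma|\,\mu\omega_n-m\ell^2\mu .$$

Since $z_n$ has zero mean too, $|\int_\Gamma\check z_n|\le\mathcal D+|\int_\Gamma(\zeta_n-z_n)|\le\mathcal D+C\tau^2$. Therefore $\mu\le C(\mathcal D+\tau^2)$. Finally, $|\tilde z_i-\check z_i|\le q_i+|\delta_i|\le8T^2\mu$. ∎

### B.3 Averaging and the obstacle problem (Proposition 4.8)

It is enough to treat one face $\Sigma\subset\mathbb R^{d-1}$. Here $1<\sigma\le2$ and $d-1\le2$.

*Step 1: smoothing.* By (4.13), $b|_\Sigma$ extends to a function in $H^\sigma(\mathbb R^{d-1};\mathcal Y)$. Since $\sigma>(d-1)/2$, the extension is bounded and uniformly continuous. Let $b^h$ be its convolution with an even nonnegative mollifier at scale $h$. Then $b^h$ has the same bound and modulus of continuity, and the Fourier transform gives

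$$\|b-b^h\|_{L^2(\mathbb R^{d-1};\mathcal Y)}\le Ch^\sigma,\qquad\|\nabla^2b^h\|_{L^2(\mathbb R^{d-1};\mathcal Y)}\le Ch^{\sigma-2}.$$

Replacing $b$ by $b^h$ changes the contribution of $\Sigma$ to $\mathcal D$ by at most $Ch^\sigma$, because $\Phi_\tau$ is nonexpansive. From now on $\zeta=\Phi_\tau(b^h)$ and $\theta_n=\zeta_n-b^h_n$.

We have $\|\zeta(x)\|_{\mathcal Y}\le C$ and $\|\zeta(x)-\zeta(x')\|_{\mathcal Y}\le\|b^h(x)-b^h(x')\|_{\mathcal Y}$. So $\zeta$ has a modulus of continuity in $(t,x)$ that is independent of $h$ and $\tau$. We can therefore fix $\ell\in(0,T]$, independent of $h$ and $\tau$, such that $\zeta$ never takes both values $z_a$ and $z_b$ on a cylinder $|t-s|\le\ell$, $|x-x_0|\le3\ell$.

*Step 2: second differences along the face.* Fix $x_0$ and a smooth function $0\le\chi\le1$, supported in the ball $B(x_0,2\ell)$ and equal to one on $B(x_0,\ell)$. For $|\xi|\le\ell$ write $\Delta_\xi\phi(x)=\phi(x+\xi)-2\phi(x)+\phi(x-\xi)$. Define

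$$\epsilon(x)=\max_i|\Delta_\xi b^h_i(x)|,\qquad q_i^\pm=\int_{\mathbb R^{d-1}}\chi\,(\pm\Delta_\xi\theta_i-\epsilon)^+\,dx .$$

Step 1 gives $\int\chi\epsilon\,dx\le C|\xi|^2h^{\sigma-2}$. Moving $\Delta_\xi$ onto $\chi$ and using the boundedness of $\theta$, we get

$$|q_i^+-q_i^-|\le\Big|\int\theta_i\,\Delta_\xi\chi\,dx\Big|+\int\chi\epsilon\,dx\le E:=C|\xi|^2h^{\sigma-2}. \tag{B.2}$$

We claim that, for each $n$, one of the sequences $q^\pm$ satisfies $\mathsf Dq_i\ge0$ for all $0<i<2N$ with $|t_i-t_n|<\ell$.

Suppose that $\zeta<z_b$ on the cylinder centered at $(t_n,x_0)$. By (B.1), $\mathsf D\theta_i\le0$ there. Let $x\in\operatorname{supp}\chi$ and $s_i=-\Delta_\xi\theta_i(x)-\epsilon(x)$. If $s_i>0$, then $\Delta_\xi\zeta_i(x)<0$, and so
$$2\zeta_i(x)>\zeta_i(x+\xi)+\zeta_i(x-\xi)\ge2z_a .$$
Hence $\mathsf D\theta_i(x)=0$, and
$$\mathsf Ds_i=-\mathsf D\theta_i(x+\xi)-\mathsf D\theta_i(x-\xi)\ge0 .$$
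By (M) and integration against $\chi$, the claim holds for $q^-$. If instead $\zeta>z_a$ on the cylinder, the symmetric argument proves it for $q^+$.

Let $\mu=\max_{i,\pm}q_i^\pm/\omega_i$, attained at an index $n$. By the claim and Lemma B.1(b), one of the numbers $q_n^\pm$ is at most $\mu(\omega_n-\ell^2)$. By (B.2), the other exceeds this bound by at most $E$. Thus $\mu\omega_n\le\mu(\omega_n-\ell^2)+E$, that is, $\mu\le E/\ell^2$. For every $i$ it follows that

$$\int_{B(x_0,\ell)}|\Delta_\xi\zeta_i|\,dx\le q_i^++q_i^-+2\int\chi\epsilon\,dx\le C|\xi|^2h^{\sigma-2}.$$

Divide by $|\xi|^2$, let $\xi\to0$ in each direction, and polarize. After covering $\overline\Sigma$ by finitely many balls, we conclude that $\nabla^2\zeta_i$ is a measure on a neighborhood of $\overline\Sigma$, with total variation at most $Ch^{\sigma-2}$.

*Step 3: the centroid rule.* Let $F$ be a cell, with centroid $x_F$. In dimensions one and two, $W^{2,1}(F)$ embeds in $C(\overline F)$ [1, Theorem 4.12]. The centroid rule is exact on affine functions. The Bramble–Hilbert lemma [8] and scaling therefore give

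$$|F|\,\big|(\Pi_h\phi)|_F-\phi(x_F)\big|\le Ch^2\int_F|\nabla^2\phi|\,dx . \tag{B.3}$$

Apply (B.3) to mollifications of the continuous function $\zeta_i$, sum over the cells, and pass to the limit. Step 2 gives

$$\sum_{F\subset\Sigma}|F|\,\big|(\Pi_h\zeta_i)|_F-\zeta_i(x_F)\big|\le Ch^\sigma .$$

Testing against unit vectors of $\mathcal Y$ shows that (B.3) also holds for $\mathcal Y$-valued functions. Since $\zeta(x_F)=\Phi_\tau(b^h(x_F))$, nonexpansiveness and Step 1 give

$$\sum_{F\subset\Sigma}|F|\,\big|\zeta_i(x_F)-\Phi_\tau\big((\Pi_hb^h)|_F\big)_i\big|\le Ch^2\int_\Sigma\|\nabla^2b^h\|_{\mathcal Y}\,dx\le Ch^\sigma .$$

Adding the last two estimates and summing over the faces proves $\mathcal D\le Ch^\sigma$. ∎
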